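\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\P{\mathbb{P}}
\def\Z{\mathbb{Z}}
\def\one{\mathbf{1}}
\def\eop{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Sharp Universal Relationships in Measures of Unpredictability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Macleod, Pokrovskii and Rachinskii proved that either one of five simple
operations raises the unpredictability $I$ of a binary sequence by $\gamma$, or
some predictor selects a subsequence of upper density at least $I/4$ and
unpredictability at least $1/2-4\gamma/I$. Under the same axioms we obtain the
bounds $(I+\gamma)/3$ and $1/2-3\gamma/(I+\gamma)$, and show that they are best
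possible. With one further axiom, which holds for finite state and for
computable predictors, a sparser selection reaches the optimal value
$1/2-3\gamma/(2(I+\gamma))$. For these two classes, any sum of $r$ digits from
each block of an independent sequence has unpredictability at least
$(1-(1-2I)^r)/2$, the value for Bernoulli trials.
\end{abstract}

{\bf Mathematical Subject Classification:} 68Q30, 68Q45, 60G25

\section{Introduction}

Does a sequence become \emph{harder} to predict when its digits are added
together? For tosses of a biased coin it does. If the best guess of one toss
fails with probability $p$, then the best guess of the sum modulo 2 of two
tosses fails with probability $2p(1-p)$. On the other hand, adding the last two
digits in each block of
\[
011\ \ 100\ \ 000\ \ 111\ \ 100\ \ 011\ \ldots
\]
leaves only zeros. To find out which individual sequences behave like the coin,
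we use the measure of unpredictability of Pokrovskii \cite{P}. Its finite state
version was found independently by Feder, Merhav and Gutman \cite{FMG}.

Sequences $a=a_0a_1\ldots$ are binary, $\oplus$ is addition modulo 2, and
operations on sequences act digit by digit. We write
$E(a;n)=\frac1n\sum_{i<n}a_i$.

\begin{definition}
A predictor is a map $f:\{0,1\}^\infty\to\{0,1\}^\infty$ for which $(fa)_i$
depends only on $a_0,\ldots,a_{i-1}$. Let a class $\F$ of predictors be the union
of a hierarchy of finite sets $\F_1\subset\F_2\subset\cdots$. The
unpredictability of $a$ is
\[
I(a)=\lim_{q\to\infty}\limsup_{n\to\infty}\min_{f\in\F_q}E(fa\oplus a;n).
\]
\end{definition}

A predictor can also be used to pick out a subsequence.

\begin{definition}
The predictor $f$ selects the positions $i(0)<i(1)<\cdots$ at which $(fa)_i=1$.
The selected subsequence is $f_*a=a_{i(0)}a_{i(1)}\ldots$, and its density is
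$D(f;a)=\limsup_nE(fa;n)$. For $0<\rho\le1$ put
\[
J_\rho(a)=\sup\{I(f_*a): f\in\F,\ D(f;a)\ge\rho\},\qquad
J(a)=\sup_{\rho>0}J_\rho(a).
\]
\end{definition}

Macleod, Pokrovskii and Rachinskii cut $a$ into blocks of three digits. They form
five new sequences by keeping one digit of each block, or by adding the first or
second digit to the third. Their main result \cite[Theorem 5.2]{MPR} applies to
every class satisfying four axioms. It states that if $I=I(a)>0$ and $\gamma>0$,
then either
\begin{enumerate}
\item one of the five sequences has unpredictability at least $I+\gamma$, or
\item some $f\in\F$ has $D(f;a)\ge I/4$ and $I(f_*a)\ge 1/2-4\gamma/I$.
\end{enumerate}
They call $a$ independent if no selection changes its unpredictability. For such
sequences they bound the unpredictability of one of the two sums from below by
$I(1+(1-2I)/5)$, and leave open whether this is tight. The coin gives
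$I(1+(1-2I))$. We know of no later improvement of either result.

We find the sharp form of both. There are two answers, depending on whether a
fifth axiom is assumed. That axiom holds in both of the examples treated in
\cite{MPR}.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|c|c|c}
 & density & selected subsequence & sum, $a$ independent\\ \hline
\cite{MPR} & $\frac I4$ & $\frac12-\frac{4\gamma}{I}$
 & $I\bigl(1+\frac{1-2I}5\bigr)$\\
Axioms 1--4 & $\frac{I+\gamma}3$ & $\frac12-\frac{3\gamma}{I+\gamma}$
 & $I\bigl(1+\frac{1-2I}2\bigr)$\\
Axioms 1--5 & positive & $\frac12-\frac{3\gamma}{2(I+\gamma)}$
 & $I\bigl(1+(1-2I)\bigr)$
\end{tabular}
\end{center}
Theorem \ref{t:sharp} gives the least possible $J(a)$ for all $I$ and $\gamma$ in
both settings, and Theorem \ref{t:blocks} extends the last row to arbitrary sums
in blocks of any length.

The second row refines the argument of \cite{MPR}, from which we take the idea of
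selecting the positions where two predictors disagree. The third row needs a new
ingredient, Lemma \ref{l:early}. If the best guess of a digit cannot be made
early in its block, then unselected digits can serve as a hidden coin, and with
it we select a subsequence of unpredictability close to $1/2$.

Selection by automata preserves normality and, more generally, Bernoulli
statistics. This is Agafonov's theorem; see \cite{SS}. Inequalities for the
finite state dimension of subsequences are proved in \cite{NPS,BGP}. They concern
entropy rather than the frequency of errors. Our bound for long sums has the form
of Yao's XOR lemma \cite{GNW}, but there the instances are drawn independently,
whereas we have one fixed sequence.

\section{Axioms for predictor classes}

\begin{definition}
Fix a block length $k\ge2$. For $0\le j<k$ and non-empty
$B\subset\{0,\ldots,k-1\}$, let
\[
(R^ja)_i=a_{ki+j},\qquad S_Ba=\bigoplus_{j\in B}R^ja.
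\]
For $k=3$ we write $S^1=S_{\{0,2\}}$ and $S^2=S_{\{1,2\}}$.
\end{definition}

The block length is 3 unless another value is mentioned. The maps $R^0,R^1,R^2$
are then the maps $P^0,P^2,P^1$ of \cite{MPR}.

\begin{definition}
For predictors $f$ and $h$, the predictor $h[f]$ is given by
\[
(h[f]a)_i=(hf_*a)_{l(i)},
\]
where $l(i)$ counts the positions before $i$ selected by $f$. If $f_*a$ is
finite, it is continued by zeros in this formula.
\end{definition}

Thus $h[f]$ displays the guess that $h$ has prepared for the next selected digit.
As in \cite{MPR}, every class is assumed to contain the constants
$\phi^0,\phi^1$ and the delays $(\psi^1a)_i=a_{i-2}$, $(\psi^2a)_i=a_{i-1}$. In
particular $I(a)\le J(a)\le1/2$. In our notation the axioms of \cite{MPR} read as
follows.

\begin{description}
\item[Axiom 1 (Summation).] If $f,g\in\F$, then $f\oplus g\in\F$.
\item[Axiom 2 (Interleaving).] If $f^0,f^1,f^2\in\F$, then some $f\in\F$ satisfies
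$R^jf=R^jf^j$ for $j=0,1,2$.
\item[Axiom 3 (Subsequences).] Let $h\in\F$. For each $j\in\{0,1,2\}$ some $g\in\F$
satisfies $R^jg=hR^j$. For each $j,\nu\in\{1,2\}$ some $g\in\F$ satisfies
$R^jg=hS^\nu$.
\item[Axiom 4 (Switching).] If $f,g,h\in\F$, then $(1-f)\cdot g+f\cdot h[f]\in\F$.
\end{description}

By Axioms 1 and 4, $\F$ is closed under Boolean operations. A \emph{clock modulo
$n$} is a predictor that outputs the indicator of one residue class modulo $n$,
whatever its input. Axiom 2 gives the clocks modulo 3. If $f$ and $h$ run over the
clocks modulo 3 and $3^n$, then $f\cdot h[f]$ runs over the clocks modulo
$3^{n+1}$. So $\F$ contains the clocks modulo every power of 3.

Axiom 4 reveals the prepared guess only at selected positions. Our extra axiom
lets us read it while we wait. It is assumed only where we say so.

\begin{description}
\item[Axiom 5 (Anticipation).] If $f,h\in\F$, then $h[f]\in\F$.
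\end{description}

For other block lengths and other sums we need the analogues of Axioms 2 and 3.

\begin{definition}
The class $\F$ is adapted to $(k,B)$ if it contains the clocks modulo $k$ and, for
each $h\in\F$ and $j\in B$, a predictor $g$ with $R^jg=hS_B$.
\end{definition}

Axioms 2 and 3 already make $\F$ adapted to $(3,\{1,2\})$.

\section{Examples of predictor classes}

The two classes considered in \cite{MPR} are
\begin{enumerate}
\item the finite state automata (Moore machines), which we denote by $\G$;
\item the computable predictors.
\end{enumerate}
Both satisfy Axioms 1--5 and are adapted to every $(k,B)$; see Appendix 2. In
Appendix 1 we construct classes that satisfy Axioms 1--4 and violate the bounds
derived from Axiom 5. Hence Axiom 5 does not follow from the others.

\section{Sharp unpredictability relationships}

From now on $\F$ satisfies Axioms 1--4.

\begin{theorem}\label{t:main}
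Let $a\in\{0,1\}^\infty$, $0<\gamma\le1/2$ and $s=I(a)+\gamma$. Either one of the
three inequalities
\[
I(R^0a)\ge s,\qquad I(R^1a)\ge s,\qquad \tfrac12\bigl(I(S^1a)+I(S^2a)\bigr)\ge s
\]
holds, or some $\tilde f\in\F$ satisfies
\begin{equation}\label{e:main}
D(\tilde f;a)\ge\frac{I(a)+\gamma}3,\qquad
I(\tilde f_*a)>\frac12-\frac{3\gamma}{I(a)+\gamma}.
\end{equation}
Moreover, with $m=\max\{I(R^0a),I(R^1a)\}$ and $\delta=1-2J(a)$, we always have
\begin{equation}\label{e:half}
\tfrac12\bigl(I(S^1a)+I(S^2a)\bigr)\ge 3I(a)-2m+\tfrac12\delta m.
\end{equation}
\end{theorem}

This contains \cite[Theorem 5.2]{MPR}, which is trivial for $\gamma\ge I(a)/8$.

\medskip
Proof: We begin with a construction that works for any $k$ such that $\F$ contains
the clocks modulo $k$. It is the usual passage to limit frequencies, as in
\cite{K}. Because the sets $\F_q$ are finite, any sequence $b$ and any integers
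$L_q\to\infty$ satisfy
\begin{equation}\label{e:lower}
I(b)\ge\inf_{h\in\F}\liminf_{q\to\infty}E(hb\oplus b;L_q).
\end{equation}
By the definition of $I(a)$, there are $n_q\ge q$ with
\begin{equation}\label{e:times}
\min_{f\in\F_q}E(fa\oplus a;kn_q)\ge I(a)-1/q.
\end{equation}
Put $x_j=R^ja$ and $\A_j=\{R^jfa:f\in\F\}$. Thus $\A_j$ is a Boolean algebra of
sequences indexed by blocks, and it consists of the guesses available at place $j$
of a block. The Boolean algebra $\A$ generated by all the $\A_j$ and $x_j$ is
countable. Passing to a subsequence of the indices $q$, we may assume that
\[
M(y)=\lim_qE(y;n_q)
\]
exists for all $y\in\A$. We extend $M$ to linear combinations. For $d\in\A_j$ define
\[
e_j=\inf_{y\in\A_j}M(x_j\oplus y),\qquad
\Delta_j(d)=\tfrac12M(d)-\inf_{y\in\A_j}M\bigl(d(x_j\oplus y)\bigr).
\]
The constant guesses show that $\Delta_j(d)\ge0$. Multiplying by a clock, we find
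for each $d\in\A_j$ a predictor $f^d\in\F$ that selects from $a$ exactly the
positions $ki+j$ with $d_i=1$.

\begin{lemma}\label{l:basic}
\begin{enumerate}
\item[(a)] $e_0+\cdots+e_{k-1}\ge kI(a)$.
\item[(b)] If $d\in\A_j$ and $M(d)>0$, then $D(f^d;a)\ge M(d)/k$ and
\[
I(f^d_*a)\ge\inf_{h\in\F}\frac{M\bigl(d(x_j\oplus R^jh[f^d]a)\bigr)}{M(d)}
\ge\frac12-\frac{\Delta_j(d)}{M(d)}.
\]
In particular, $I(R^ja)\ge e_j$.
\item[(c)] If $y,y'\in\A_j$, then
$M(x_j\oplus y)+M(x_j\oplus y')\ge2e_j+2\Delta_j(y\oplus y')$.
\end{enumerate}
\end{lemma}

For (a), choose one guess from each $\A_j$, interleave the corresponding
predictors using the clocks, and apply \eqref{e:times}.

For (b), the first $n_q$ blocks contain $L_q=n_qE(d;n_q)$ selected digits. This
gives the density bound. The errors of $h$ on these digits are marked by
$d(x_j\oplus H)=d(x_j\oplus dH)$, where $H=R^jh[f^d]a$. Axiom 4 gives $dH\in\A_j$,
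so both inequalities follow from \eqref{e:lower}. The last claim is the case
$d=1$.

For (c), put $d=y\oplus y'$. Exactly one of the two guesses is wrong where $d=1$,
so the left side equals $2M((1-d)(x_j\oplus y))+M(d)$. For any $y''\in\A_j$, the
guess $(1-d)y+dy''$ shows that
\[
M\bigl((1-d)(x_j\oplus y)\bigr)\ge e_j-M\bigl(d(x_j\oplus y'')\bigr).
\]
Optimising over $y''$ proves the lemma. \eop

Now let $k=3$. For $h^1,h^2\in\F$, Axiom 3 puts $\eta^\nu=h^\nu S^\nu a$ in
$\A_1\cap\A_2$. Let
\[
u=\tfrac12\bigl(M(S^1a\oplus\eta^1)+M(S^2a\oplus\eta^2)\bigr).
\]
By \eqref{e:lower}, the infimum of $u$ over $h^1,h^2$ is at most
$\frac12(I(S^1a)+I(S^2a))$. The delays give $x_0\in\A_1$ and $x_0,x_1\in\A_2$. Apply
Lemma \ref{l:basic}(c) to the guesses $y=x_0\oplus\eta^1$ and $y'=x_1\oplus\eta^2$
of $x_2$. Their disagreement
\[
d=y\oplus y'=x_1\oplus(x_0\oplus\eta^1\oplus\eta^2)
\]
is the error sequence of a guess of $x_1$ that lies in $\A_1$. Using part (a) as
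well, we get
\begin{equation}\label{e:d}
M(d)\ge e_1,\qquad \Delta_2(d)\le u-e_2\le u+e_0+e_1-3I(a).
\end{equation}
Part (b) gives $\Delta_2(d)\ge\delta M(d)/2$ and $e_0,e_1\le m$. Hence
\[
u\ge3I(a)-e_0-(1-\delta/2)e_1\ge3I(a)-2m+\delta m/2,
\]
which proves \eqref{e:half}.

Suppose that none of the three inequalities holds. Then $e_0,e_1<s$, and we can
choose $h^1,h^2$ with $u<s$. By \eqref{e:d},
\[
\Delta_2(d)+(s-e_1)<3\gamma .
\]
If $M(d)\ge s$, set $d'=d$. Otherwise fix $n$ with $3^{-n}\le s-e_1$. Add residue
classes modulo $3^n$ to the support of $d$, one at a time, until the resulting
sequence $d'$ first has $M(d')\ge s$. This happens because $s\le1$, and the clocks
show that $d'\in\A_2$. We have $M(d'-d)\le s+3^{-n}-e_1\le2(s-e_1)$. In both cases
\[
M(d')\ge s,\qquad \Delta_2(d')\le\Delta_2(d)+\tfrac12M(d'-d)<3\gamma.
\]
By Lemma \ref{l:basic}(b), the predictor $\tilde f=f^{d'}$ satisfies
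\eqref{e:main}. \eop

\subsection{Sums in blocks of any length}

Axiom 5 doubles the last term of \eqref{e:half}, and gives a bound for a single
sum in place of an average of two.

\begin{theorem}\label{t:blocks}
Let $\F$ satisfy Axioms 1--5 and be adapted to $(k,B)$, where $r=|B|\ge2$. For a
sequence $a$ and $0<\kappa<1$ put
\[
m=\max_{j\ne\max B}I(R^ja),\qquad \rho=\frac{(\kappa/6)^{72}}k,\qquad
\delta=1-2J_\rho(a).
\]
Then
\begin{equation}\label{e:blocks}
I(S_Ba)\ge kI(a)-(k-1)m+(\delta+\delta^2+\cdots+\delta^{r-1})m-3(r-1)\kappa.
\end{equation}
The inequality also holds with $\kappa=0$ and $\delta=1-2J(a)$.
\end{theorem}

Proof: We keep the notation $M,\A_j,e_j$. For a set $T\subset\{0,\ldots,k-1\}$ with
largest element $j$, let $\A_T=\bigcap_{t\in T}\A_t$. If $d\in\A_j$ and $h\in\F$,
then $h[f^d]a$ is constant on the positions $ki,\ldots,ki+j$ of each block. So
Axiom 5 gives
\begin{equation}\label{e:pending}
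R^jh[f^d]a\in\A_T.
\end{equation}
Taking $h$ to be a clock, we see that $\A_T$ contains the indicators of the level
sets of the counter $i\mapsto d_0+\cdots+d_{i-1}\bmod 3^n$. Also $x_t\in\A_j$ for
$t<j$, since $x_t=R^j\psi^2[f]a$ when $f$ is the clock of the residue $t$ modulo
$k$.

\begin{lemma}\label{l:early}
Let $j=\max T$. If $\inf_{y\in\A_T}M(x_j\oplus y)>e_j+2\kappa$, then
$J_\rho(a)\ge1/2-\kappa$.
\end{lemma}

To prove the lemma, fix a power $Q$ of 3 with $10\kappa^{-2}\le Q<30\kappa^{-2}$,
and put $N=Q^4$. Choose $\sigma\in\A_j$ with
\begin{equation}\label{e:sigma}
\inf_{y\in\A_T}M(x_j\oplus y)-M(x_j\oplus\sigma)>2\kappa.
\end{equation}
We find blocks in which $x_j$ leans towards 0 when $\sigma=0$ and towards 1 when
$\sigma=1$. We then mix the two cases so that the biases cancel.

\medskip
\emph{Step 1: blocks with nearly constant statistics.}
The values of $M$ form a consistent family of finite dimensional distributions. By
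Kolmogorov's extension theorem we may regard the elements of $\A$ as random
variables, with $M$ as the expectation $\E$. Let $\B$ be the $\sigma$-field
generated by $\A_T$. Since $\A_T$ is a Boolean algebra, its elements approximate
the indicator of any event of $\B$ in $L^1$. Put $z=(-1)^{x_j}$ and
\[
w=\E[\sigma\mid\B],\qquad w_0=\E[(1-\sigma)z\mid\B],\qquad
w_1=-\E[\sigma z\mid\B].
\]
Then $w_1\le w\le1-w_0$, and
\[
M(x_j\oplus\sigma)=\tfrac12-\tfrac12\E(w_0+w_1),\qquad
\inf_{y\in\A_T}M(x_j\oplus y)=\tfrac12-\tfrac12\E|w_0-w_1|.
\]
So \eqref{e:sigma} says that $\E\min(w_0,w_1)>2\kappa$. Hence
$\min(w_0,w_1)\ge\kappa$ with probability at least $\kappa$.

Divide $[0,1]^3$ into $8Q^{30}$ cubes of side $Q^{-10}/2$. By the pigeonhole
principle there are numbers
\[
\kappa\le v_1\le p\le1-v_0\le1-\kappa
\]
and an event in $\B$, of probability at least $\kappa Q^{-30}/8$, on which
$w,w_0,w_1$ are within $Q^{-10}/2$ of $p,v_0,v_1$. Approximate this event by
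$g\in\A_T$ so closely that $M(g)\ge\kappa Q^{-30}/9$ and that $g|w-p|$,
$g|w_0-v_0|$, $g|w_1-v_1|$ have expectations at most $Q^{-10}M(g)$. Write
$\tilde M(y)=NM(y)/M(g)$. For every $\zeta\in\A_T$ with $\zeta\le g$ we then have
\begin{equation}\label{e:const}
\begin{aligned}
|\tilde M(\zeta\sigma)-p\tilde M(\zeta)|&\le Q^{-6},\\
|\tilde M(\zeta(1-\sigma)z)-v_0\tilde M(\zeta)|&\le Q^{-6},\\
|\tilde M(\zeta\sigma z)+v_1\tilde M(\zeta)|&\le Q^{-6}.
\end{aligned}
\end{equation}

\emph{Step 2: the selection.}
Call block $i$ marked if $g_i=1$. Let $t(i)\in\{0,\ldots,N-1\}$ count the earlier
marked blocks modulo $N$. Let $c(i)\in\Z_Q$ count, modulo $Q$, the earlier marked
blocks in which $\sigma=1$. The indicators of the level sets of both counters lie
in $\A_T$. Put $\tau=v_0/(v_0+v_1)$, and take $C\subset\Z_Q$ with $|C|/Q$ within
$1/Q$ of $\tau$. Define
\begin{gather*}
\zeta^1_i=g_i\one\{t(i)=N-1,\ c(i)\in C\},\qquad
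\zeta^0_i=g_i\one\{t(i)=N-1,\ c(i)\notin C\},\\
d=\zeta^1\sigma+\zeta^0(1-\sigma)\in\A_j.
\end{gather*}
Every $N$th marked block has $t(i)=N-1$, so $\tilde M(\zeta^0+\zeta^1)=1$. By
\eqref{e:const},
\begin{equation}\label{e:size}
\tilde M(d)\ge\kappa-2Q^{-6}\ge\frac\kappa2,\qquad
M(d)\ge\frac{\kappa^2Q^{-34}}{18}\ge Q^{-36}\ge k\rho.
\end{equation}

\emph{Step 3: the counter $c$ is hidden from every predictor of $f^d_*a$.}
Fix $h\in\F$ and let $H=R^jh[f^d]a$. By \eqref{e:pending}, $H\in\A_T$. Fix
$\beta\in\{0,1\}$. Let $\xi_{t,c}\in\A_T$ indicate the marked blocks with $t(i)=t$,
$c(i)=c$ and $H_i=\beta$, and put
\[
\mu_t(c)=\tilde M(\xi_{t,c}),\qquad \lambda=\sum_c\mu_0(c)\le1.
\]
Suppose that $t<N-1$, and pass from a marked block with $t(i)=t$ to the next marked
block. No digit is selected on the way, so $H$ does not change, while the counter
$c$ increases by $\sigma_i$. This passage is a bijection onto the marked blocks
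with counter $t+1$, and at most one pair of blocks straddles any given $n_q$.
Therefore
\[
\mu_{t+1}(c)=\tilde M(\xi_{t,c}(1-\sigma))+\tilde M(\xi_{t,c-1}\sigma).
\]
Let $(K\mu)(c)=(1-p)\mu(c)+p\mu(c-1)$. By \eqref{e:const},
$\|\mu_{t+1}-K\mu_t\|_\infty\le2Q^{-6}$. Since $K$ does not increase this norm,
\[
\|\mu_{N-1}-K^{N-1}\mu_0\|_\infty\le2Q^{-2}.
\]
The eigenvalue of $K$ at the $l$th character of $\Z_Q$, $0<l<Q$, has squared
modulus
\[
1-4p(1-p)\sin^2(\pi l/Q)\le1-8\kappa Q^{-2}.
\]
By Fourier inversion and $\kappa\ge1/Q$, every entry of the matrix $K^{N-1}$ differs
from $1/Q$ by at most $\exp(-4\kappa(N-1)Q^{-2})\le\exp(-3Q)\le Q^{-2}$. Thus
$|\mu_{N-1}(c)-\lambda/Q|\le3Q^{-2}$ for every $c$. Summing over $C$ and over its
complement gives
\[
|\tilde M(\zeta^1\one\{H=\beta\})-\lambda\tau|\le\frac4Q,\qquad
|\tilde M(\zeta^0\one\{H=\beta\})-\lambda(1-\tau)|\le\frac4Q.
\]
We have $(1-\tau)v_0=\tau v_1$ and $v_0+v_1\le1$, so \eqref{e:const} yields
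\[
|\tilde M(dz\one\{H=\beta\})|\le4/Q+2Q^{-6}\le5/Q .
\]
This holds for both values of $\beta$. Together with \eqref{e:size}, it gives
\[
\frac{M(d(x_j\oplus H))}{M(d)}
=\frac12-\frac{\tilde M(dz(-1)^H)}{2\tilde M(d)}
\ge\frac12-\frac{10}{\kappa Q}\ge\frac12-\kappa.
\]
The sequence $d$ does not depend on $h$. Lemma \ref{l:basic}(b) therefore gives
$I(f^d_*a)\ge1/2-\kappa$ and $D(f^d;a)\ge\rho$, which proves the lemma. \eop

We return to the theorem. For non-empty $T\subset B$ let
\[
u(T)=\inf_{\eta\in\A_T}M(S_Ta\oplus\eta)\le\tfrac12 ,
\]
so that $u(\{j\})=e_j$. We claim that if $|T|\ge2$, $j=\max T$ and
$T'=T\setminus\{j\}$, then
\begin{equation}\label{e:rec}
u(T)\ge e_j+\delta u(T')-3\kappa.
\end{equation}
Take $\eta\in\A_T$. The guess $y'=\eta\oplus S_{T'}a$ lies in $\A_j$, and
$x_j\oplus y'=S_Ta\oplus\eta$. Hence $u(T)\ge e_j$, which proves \eqref{e:rec} when
$\delta\le2\kappa$.

Let $\delta>2\kappa$, that is, $J_\rho(a)<1/2-\kappa$. For $y\in\A_T$ put
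$d=y\oplus y'=S_{T'}a\oplus(y\oplus\eta)$. Since $y\oplus\eta\in\A_T\subset\A_{T'}$,
we have $M(d)\ge u(T')$. Moreover,
\[
2\Delta_j(d)\ge\delta M(d)-\kappa.
\]
This follows from Lemma \ref{l:basic}(b) if $M(d)\ge k\rho$, and otherwise the
right side is negative. Lemma \ref{l:basic}(c) now gives
\[
M(S_Ta\oplus\eta)+M(x_j\oplus y)\ge2e_j+\delta u(T')-\kappa.
\]
By Lemma \ref{l:early}, the infimum of $M(x_j\oplus y)$ over $y\in\A_T$ is at most
$e_j+2\kappa$. This proves \eqref{e:rec}.

For $j\in B$ let $\alpha_j=\delta^n$, where $n$ is the number of elements of $B$
greater than $j$, so that $\alpha_{\max B}=1$. Let $\alpha_j=0$ for $j\notin B$.
Iterating \eqref{e:rec} and using Lemma \ref{l:basic}(a),(b), we obtain
\[
u(B)+3(r-1)\kappa\ge\sum_j\alpha_je_j\ge kI(a)-m\sum_{j\ne\max B}(1-\alpha_j).
\]
As $\F$ is adapted to $(k,B)$, we have $hS_Ba\in\A_B$ for every $h\in\F$. So
$I(S_Ba)\ge u(B)$ by \eqref{e:lower}, and \eqref{e:blocks} follows. Letting
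$\kappa\to0$ gives the last assertion. \eop

For blocks of three digits we obtain the following alternative.

\begin{theorem}\label{t:five}
Let $\F$ satisfy Axioms 1--5, let $\gamma>0$ and put $s=I(a)+\gamma$. Either one of
$I(R^0a)$, $I(R^1a)$, $I(S^2a)$ is at least $s$, or some $\tilde f\in\F$ satisfies
\begin{equation}\label{e:five}
D(\tilde f;a)>0,\qquad I(\tilde f_*a)>\frac12-\frac{3\gamma}{2(I(a)+\gamma)}.
\end{equation}
If all three quantities are less than $s$, then for each $0<\kappa<1$ there is also
a selection with density at least $(\kappa/6)^{72}/3$ and unpredictability greater
than $1/2-3(\gamma+\kappa)/(2s)$.
\end{theorem}

Proof: Suppose that the three quantities are less than $s$. With $k=3$ and
$B=\{1,2\}$, inequality \eqref{e:blocks} gives
$I(S^2a)\ge3I(a)-(2-\delta)s-3\kappa$, that is,
\[
(1-2J_\rho(a))\,s\le3\gamma+3\kappa-(s-I(S^2a)).
\]
The right side is always less than $3(\gamma+\kappa)$, and it is less than
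$3\gamma$ for small $\kappa$. \eop

\subsection{Tightness}

Let $0<I\le1/2$, $\gamma\ge0$, $s=I+\gamma$ and $\theta\in\{1/2,1\}$. Denote by
$\Phi_\theta(I,\gamma)$ the least $J\in[I,1/2]$ such that
\begin{equation}\label{e:Phi}
3I\le s+\bigl(2-\theta(1-2J)\bigr)\min\{s,J\}.
\end{equation}
The right side is continuous and strictly increasing in $J$, and the inequality
holds at $J=1/2$. Solving it for $J\ge s$, we find that
\[
\Phi_\theta(I,\gamma)=\frac12-\frac{3\gamma}{2\theta s}
\quad\text{whenever this number is at least }s.
\]

\begin{theorem}\label{t:sharp}
In (a)--(c), consider the sequences $a$ with $I(a)=I$ for which each of $R^0a$,
$R^1a$, $R^2a$, $S^1a$, $S^2a$ has unpredictability at most $s$.
\begin{enumerate}
\item[(a)] For every class satisfying Axioms 1--5, the least value of $J(a)$ is
$\Phi_1(I,\gamma)$.
\item[(b)] Over all classes satisfying Axioms 1--4, the least value of $J(a)$ is
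$\Phi_{1/2}(I,\gamma)$.
\item[(c)] If $J=\Phi_{1/2}(I,\gamma)>s$, then the class and the sequence attaining
(b) can be chosen so that every $f\in\F$ with $D(f;a)>0$ satisfies
\[
I(f_*a)\le s+(J-s)\frac{s}{3D(f;a)}.
\]
\item[(d)] For $\F,k,B$ as in Theorem \ref{t:blocks} and any $0<I\le J\le1/2$, some
sequence with $I(a)=I$ and $J(a)=J$ gives equality in \eqref{e:blocks} with
$\kappa=0$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix 1. Suppose that $\gamma>0$ and $1/2-3\gamma/s>s$,
which holds for all small $\gamma$ when $I<1/2$. Apply (b) and (c) with slightly
smaller values of $\gamma$. This shows that neither bound in \eqref{e:main} can be
increased while the other is kept, even if all five inequalities of \cite{MPR} are
allowed in the first alternative. In the same way, (a) shows that the
unpredictability bound in \eqref{e:five} cannot be increased for any class
satisfying Axioms 1--5.

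\subsection{Independence}

\begin{definition}[\cite{MPR}]
A sequence $a$ is $\F$-independent if $I(f_*a)=I(a)$ whenever $f\in\F$ and $f_*a$
is infinite.
\end{definition}

\begin{theorem}\label{t:ind}
Let $a$ be $\F$-independent and let $I=I(a)$.
\begin{enumerate}
\item[(a)] Under Axioms 1--4,
\[
\tfrac12\bigl(I(S^1a)+I(S^2a)\bigr)\ge I\Bigl(1+\frac{1-2I}2\Bigr).
\]
For each $I\in(0,1/2]$ there are a class and an independent sequence for which
both $I(S^1a)$ and $I(S^2a)$ equal the right side.
\item[(b)] If $\F$ satisfies Axioms 1--5 and is adapted to $(k,B)$, with
$r=|B|\ge2$, then
\[
I(S_Ba)\ge\frac{1-(1-2I)^r}2.
\]
For every such class, equality is attained for each $I\in(0,1/2]$.
\end{enumerate}
\end{theorem}

Proof: Independence gives $m=J(a)=I$, so $\delta=1-2I$. The bound in (a) is
\eqref{e:half}. The bound in (b) is \eqref{e:blocks} with $\kappa=0$, because
$I(1+\delta+\cdots+\delta^{r-1})=(1-\delta^r)/2$.

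For equality in (a), use the sequence constructed for Theorem \ref{t:sharp}(b) with
$\gamma=I(1-2I)/2$. Here $\Phi_{1/2}(I,\gamma)=I$, and both sums have
unpredictability at most $I+\gamma$. For (b), use the sequence constructed for
Theorem \ref{t:sharp}(d) with $J=I$. In both constructions all the error
probabilities $\varepsilon_i$ equal $I$, so the sequences are independent by
\eqref{e:formula} below. \eop

This answers the question in \cite{MPR}. The constant $1/5$ is not tight, and the
best constant that follows from Axioms 1--4 is $1/2$. For finite state and for
computable predictors, each of $S^1a$ and $S^2a$ is at least as unpredictable as
for Bernoulli trials. For these classes $I(S_Ba)$ also tends to $1/2$ exponentially
fast in $|B|$ whenever $I>0$.

We have not determined the best density in Theorem \ref{t:five}, and the exponent
72 has not been optimised. In particular, we do not know whether the selection in
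\eqref{e:five} can always have density proportional to $I(a)$.

\section{Appendix 1: Proof of Theorem \ref{t:sharp}}

Each $R^ja$ is a selected subsequence of positive density. In (a) and (b) we
therefore have $\max\{I(R^0a),I(R^1a)\}\le\min\{s,J(a)\}$. Inequalities
\eqref{e:blocks} and \eqref{e:half} show that $J(a)$ satisfies \eqref{e:Phi} with
$\theta=1$ and $\theta=1/2$ respectively. So $J(a)\ge\Phi_\theta(I,\gamma)$, and it
remains to construct examples. They are typical realisations of random sequences
whose bias depends on the past, as in the sources of Santha and Vazirani
\cite{SV}.

\begin{lemma}\label{l:random}
Let $a$ be a random sequence and $g^*$ a predictor such that
\[
\varepsilon_i=\P[a_i\ne(g^*a)_i\mid a_0,\ldots,a_{i-1}]\le1/2.
\]
Let $f,g$ be any fixed predictors. Almost surely, if $f$ selects infinitely many
positions $i(l)$, then
\[
\liminf_{L\to\infty}\frac1L\sum_{l<L}
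\bigl((ga\oplus a)_{i(l)}-\varepsilon_{i(l)}\bigr)\ge0,
\]
and for $g=g^*$ these averages tend to $0$.
\end{lemma}

Proof: The conditional probability that $g$ errs at position $i$ is $\varepsilon_i$
or $1-\varepsilon_i\ge\varepsilon_i$, and it is $\varepsilon_i$ for $g=g^*$. Subtract
this probability from the indicator of an error at $i(l)$, taking the difference
to be zero if $i(l)$ does not exist. The event $i(l)=i$ is determined by
$a_0,\ldots,a_{i-1}$, so these are bounded martingale differences. By Azuma's
inequality and the Borel--Cantelli lemma, their averages tend to zero almost
surely. \eop

In each example we shall have, for all $f\in\F$ with $f_*a$ infinite,
\begin{equation}\label{e:formula}
I(f_*a)=\limsup_{L\to\infty}\frac1L\sum_{l<L}\varepsilon_{i(l)}.
\end{equation}
If $g^*=\phi^0$, this holds almost surely for any fixed class. Indeed, $\phi^0$
gives the upper bound. For the lower bound, apply the lemma to the countably many
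pairs $f$, $g=h[f]$ with $f,h\in\F$. Then use \eqref{e:lower} along lengths that
realise the upper limit.

For (a)--(c), put $J=\Phi_\theta(I,\gamma)$, $\delta=1-2J$, $m=\min\{s,J\}\ge I$ and
$e=3I-2m$. Then
\begin{equation}\label{e:param}
e+\theta\delta m\le s,\qquad (1-\theta\delta)m\le e\le m\le J.
\end{equation}
The first inequality is \eqref{e:Phi}. For the lower bound on $e$, note that $e=m$
if $J=I$, and that otherwise \eqref{e:Phi} is an equality, so $e=s-\theta\delta m$.

\medskip
{\bf Part (a).} Take independent blocks of three digits. The first two digits are
independent, and each equals 1 with probability $m$. The third equals 1 with
probability $J$ if at least one of the first two is 1, and with probability
\[
\frac{e-J(2m-m^2)}{(1-m)^2}
\]
otherwise. This number lies in $[0,J]$, since $2Jm\le e\le J$ by \eqref{e:param}.
Almost surely the frequencies of ones in $R^0a,R^1a,R^2a$ are $m,m,e$, and in each
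$S^\nu a$ the frequency is $m+e-2Jm=e+\delta m$. So all five sequences have
unpredictability at most $s$. By \eqref{e:formula} with $g^*=\phi^0$, we have
$I(a)=(2m+e)/3=I$ and $J(a)\le J$.

\medskip
{\bf Part (d).} Here $J$ is the given number and $\delta=1-2J$. Take independent
blocks of length $k$, generated from left to right. A digit outside $B$ equals 1
with probability $I$, independently of the past. At a place in $B$, let $u$ be the
probability that the earlier digits in $B$ have sum 1. The new digit equals 1 with
probability $J$ if that sum is 1, and with probability $(I-Ju)/(1-u)$ otherwise.
It then has mean $I$, and $u$ is replaced by $I+\delta u$. Starting from $u=0$, we
always have $u\le I/(2J)$, so all the probabilities used lie in $[0,J]$.

By \eqref{e:formula}, almost surely $I(a)=I(R^ja)=I$ for all $j$, and $J(a)\le J$.
The predictor $\phi^0$ gives $I(S_Ba)\le I(1+\delta+\cdots+\delta^{r-1})$. Comparison
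with \eqref{e:blocks} forces $J(a)=J$ and equality.

\medskip
{\bf Part (b).} Let $g^*\in\G$ be the following automaton. It guesses 0 for the
first digit of a block, and guesses that the second digit repeats the first. It
guesses that the third repeats the first in even-numbered blocks, and the second in
odd-numbered blocks. Generate $a$ so that $\varepsilon_i=m$ at the first two places.
At the third place let $\varepsilon_i=J$ if the first two digits differ, and
otherwise let
\[
\varepsilon_i=p:=\frac{e-mJ}{1-m}.
\]
By \eqref{e:param}, $m/2\le e-mJ\le m(1-m)$, so $0<p\le m$. Almost surely the
averages of $\varepsilon_i$ at the three places tend to $m,m,e$, and the frequency
of ones in each $S^\nu a$ is
\[
(1-m)p+m/2=e+\delta m/2\le s.
\]
It is therefore enough to find a class that satisfies Axioms 1--4 and
\eqref{e:formula}. We shall enlarge $\G$ so that the guesses of $g^*$ become
available on every selected subsequence, and then check that nothing more is
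gained.

Call an infinite sequence \emph{mixed} if it is obtained from $a$ by a finite chain
of the maps $S^1$, $S^2$ and $f_*$ ($f\in\G$) that includes at least one $S^\nu$.

\begin{lemma}\label{l:distinct}
Almost surely, the following holds for all $f,f'\in\G$ with $f_*a$ infinite. The
sequence $f_*a$ is not mixed. If $f_*a=f'_*a$, then the $l$th positions selected by
$f$ and $f'$ coincide for all large $l$.
\end{lemma}

Proof: There are countably many chains, so we may fix $f$ and one chain, with
$n\ge0$ summations. The $l$th output digit of the chain is the sum of the digits of
$a$ over a set $B_l$ of $2^n$ positions, and $\max B_l<\min B_{l+1}$. The digits
before position $i$ determine whether $i$ belongs to one of these sets, to which
one, and its rank in that set. Both statements follow by induction on the length
of the chain.

Consider the event that the output is infinite and equals $f_*a$. On this event
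\[
a_{i(l)}=\bigoplus_{t\in B_l}a_t\qquad\text{for all }l.
\]
If $i(l)\ne\max B_l$, this equation expresses the digit at the later of these two
positions in terms of earlier digits, and that position can be recognised before
its digit is read. Thus one fixed predictor selects these positions, and another
guesses their digits without error on our event. Since $\varepsilon_i\ge p>0$, Lemma
\ref{l:random} shows that almost surely on this event $i(l)=\max B_l$ for all large
$l$. For the chain $f'_*$ this is the second assertion.

If $n\ge1$, the digits in $B_l\setminus\{\max B_l\}$ must then sum to zero for all
large $l$. So the digit at the second largest element of $B_l$ can be guessed with
finitely many errors. By Lemma \ref{l:random} again, the event has probability zero.
\eop

Fix a realisation $a$ that has the frequencies above, satisfies Lemma
\ref{l:distinct}, and satisfies Lemma \ref{l:random} for all $f,g\in\G$. For each
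$f\in\G$ with $f_*a$ infinite, define a predictor $\omega^f$ by
\[
(\omega^fb)_l=
\begin{cases}
(g^*a)_{i(l)}&\text{if $b$ and $f_*a$ agree in their first $l$ digits},\\
0&\text{otherwise}.
\end{cases}
\]
For a predictor $h$ and $\nu=1,2$, define $h^{(\nu)}$ by $R^jh^{(\nu)}=hS^\nu$ for
$j=0,1,2$. Let $\F$ be the smallest class that contains $\G$ and all the $\omega^f$
and is closed under Boolean operations, under $h\mapsto h^{(\nu)}$, and under
$(v,h)\mapsto v\cdot h[v]$. It is countable and satisfies Axioms 1--4. (For the
first part of Axiom 3, take $v$ to be a clock.)

\begin{lemma}\label{l:tame}
Every $h\in\F$ has the following properties.
\begin{enumerate}
\item[(i)] If $f\in\G$ selects infinitely many positions $i(l)$ from $a$, then some
$g\in\G$ satisfies $(hf_*a)_l=(ga)_{i(l)}$ for all $l$.
\item[(ii)] If $b$ is mixed, then $hb=gb$ for some $g\in\G$.
\end{enumerate}
\end{lemma}

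Proof: We use induction on the construction of $\F$, together with the closure
properties of $\G$ from Appendix 2. For $h\in\G$, take $g=h[f]$ in (i) and $g=h$ in
(ii).

Let $h=\omega^{f'}$. On any sequence other than $f'_*a$ it outputs finitely many
ones, and an automaton can place these at the required positions. By Lemma
\ref{l:distinct}, this covers all mixed sequences. If $f_*a=f'_*a$, the same lemma
shows that (i) holds with $g$ obtained by changing $g^*$ at finitely many
positions.

Boolean operations clearly preserve (i) and (ii). Next let $h$ have both
properties, and let $b$ be either mixed or an infinite sequence $f_*a$ with
$f\in\G$. Then $S^\nu b$ is mixed, so $hS^\nu b=gS^\nu b$ for some $g\in\G$. Hence
$h^{(\nu)}b=g^{(\nu)}b$. As $g^{(\nu)}\in\G$, both properties pass to $h^{(\nu)}$.

Finally, let $v$ and $h$ have both properties, put $h'=v\cdot h[v]$, and take $b$ as
before. If $v_*b$ is finite, then $h'b$ has finitely many ones and we are done.
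Suppose that $v_*b$ is infinite.
\begin{itemize}
\item If $b$ is mixed, then $vb=gb$ for some $g\in\G$, and $v_*b=g_*b$ is mixed. So
$hg_*b=g'g_*b$ for some $g'\in\G$, and $h'b=(g\cdot g'[g])b$.
\item If $b=f_*a$, then $(vb)_l=(ga)_{i(l)}$ for some $g\in\G$, and
$v_*b=(f\cdot g)_*a$. Property (i) for $h$ and $f\cdot g$ supplies $g'\in\G$, and
then $(h'b)_l=((g\cdot g')a)_{i(l)}$ for all $l$.
\end{itemize}
This completes the induction. \eop

By (i) with $f=\phi^1$, every selection from $a$ made by a member of $\F$ is also
made by some $f\in\G$. For such an $f$, property (i), Lemma \ref{l:random} and
\eqref{e:lower} give the lower bound in \eqref{e:formula}. The predictor $\omega^f$
gives the upper bound. Hence $I(a)=I$, $J(a)\le J$, and the sequences $R^ja$ have
unpredictabilities $m,m,e\le s$. This proves (b).

\medskip
{\bf Part (c).} Now $m=s$. For $f\in\G$, the state of $f$, the position modulo 6 and
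the last two digits together form a finite Markov chain. So $E(fa;n)$ converges
almost surely, and we may assume that it does so for all $f\in\G$ on the realisation
fixed above. The positions with $\varepsilon_i=J$ have density $s/3$, and
$\varepsilon_i\le s$ at all other positions. The upper limit of the proportion of
the former among the selected positions is thus at most $s/(3D(f;a))$. The claim
follows from \eqref{e:formula}. \eop

\section{Appendix 2: Finite state and computable predictors}

A Moore machine has finitely many states, each labelled with an output digit. It
announces the label of its current state, reads the next digit, and changes state
according to that digit.

\begin{theorem}
The class $\G$ and the class of computable predictors satisfy Axioms 1--5 and are
adapted to every $(k,B)$.
\end{theorem}

Proof: Constants, delays and clocks are Moore machines. Running machines in parallel
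gives Boolean operations, and hence Axioms 1 and 2. A counter that stops at a fixed
value allows the output to be changed at finitely many positions.

For $h[f]$, use pairs consisting of a state of $f$ and a state of $h$. Update the
first at every step. Update the second only when the current output of $f$ is 1.
Always announce the label of the second. This gives Axiom 5, and with Boolean
operations it gives Axiom 4.

Given $h$ and $(k,B)$, store a state of $h$, the position modulo $k$, and the sum of
the digits read so far at places in $B$ of the current block. At the end of the
block, feed this sum to $h$ and reset it. Always announce the label of the stored
state of $h$. The resulting machine $g$ satisfies $R^jg=hS_B$ for every $j$. This
gives adaptedness, Axiom 3, and closure under $h\mapsto h^{(\nu)}$.

The same constructions apply to computable predictors, with the state of a machine
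replaced by the word it has read. \eop

\begin{thebibliography}{9}

\bibitem{MPR} F. Macleod, A. Pokrovskii, D. Rachinskii, Universal relationships in
measures of unpredictability, arXiv:0904.2014 (2009).

\bibitem{P} A. V. Pokrovskii, Measures of unpredictability of binary sequences,
\emph{Dokl. Akad. Nauk SSSR} 307 (1989), 300--303.

\bibitem{FMG} M. Feder, N. Merhav, M. Gutman, Universal prediction of individual
sequences, \emph{IEEE Trans. Inform. Theory} 38 (1992), 1258--1270.

\bibitem{SS} T. Seiller, J. G. Simonsen, Agafonov's theorem for finite and infinite
alphabets and probability distributions different from equidistribution,
arXiv:2011.08552 (2020).

\bibitem{NPS} S. Nandakumar, S. Pulari, Akhil S, Finite-state relative dimension,
dimensions of A.~P. subsequences and a finite-state van Lambalgen's theorem,
arXiv:2305.06570 (2023).

\bibitem{BGP} L. Bienvenu, H. Gimbert, S. Pulari, A Markov-chain characterization of
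finite-state dimension and a generalization of Agafonov's theorem,
arXiv:2510.18736 (2025).

\bibitem{GNW} O. Goldreich, N. Nisan, A. Wigderson, On Yao's XOR-lemma,
\emph{Electronic Colloquium on Computational Complexity}, TR95-050 (1995).

\bibitem{K} T. Kamae, Subsequences of normal sequences, \emph{Israel J. Math.} 16
(1973), 121--149.

\bibitem{SV} M. Santha, U. V. Vazirani, Generating quasi-random sequences from
semi-random sources, \emph{J. Comput. System Sci.} 33 (1986), 75--87.

\end{thebibliography}

\end{document}
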